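# Shuffling Once Is Not Enough: The Pass Complexity of Two-Block Methods for Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic ADMM is usually presented as a cheap substitute for exact minimization over blocks of data. We show that sampling also saves passes over the data that exact minimization cannot save. Let $n$ smooth, strongly convex components with condition number $\kappa$ be shuffled once and split into two halves. We consider linear-span methods that see only the two block averages, but may do unlimited work on each block in every pass. The error is the squared distance to the solution, normalized by the initial gap, and $c,C$ denote universal constants.

For $\kappa\ge Cn\ln^2\kappa$ and $\varepsilon\le c$, the optimal number of passes for expected error $\varepsilon$ is $\Theta(\sqrt{\kappa/(n\varepsilon)})$ when $\varepsilon\ge1/n$, and $\Theta(\sqrt\kappa\ln\frac{e}{n\varepsilon})$ when $\varepsilon\le1/n$. For every $\kappa\ge C$ it is $\Theta(\sqrt\kappa\ln\frac1\varepsilon)$ once $\varepsilon\le cn^{-4}\kappa^{-6}$, the same as for an adversarial split. This last lower bound also holds for linear-span methods that precondition with the average of a fixed subsample. Methods that sample single components need only $O((1+\sqrt{\kappa/n})\ln\frac1\varepsilon)$ passes. Our hard instances have polynomial dimension.

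---

The Alternating Direction Method of Multipliers (ADMM) [9, 7] suits large learning problems because it treats the parts of an objective separately. Consider the Empirical Risk Minimization (ERM) problem $\min_x f(x)=\frac1n\sum_{i=1}^nf_i(x)$. A standard approach shuffles the data, cuts them into two blocks with average losses $F_+$ and $F_-$, and solves

$$
\min_{x,y}\ \tfrac12F_+(x)+\tfrac12F_-(y)\quad\text{subject to}\quad x-y=0. \tag{1}
$$

Each iteration then minimizes over a whole block, which is expensive. Stochastic ADMM replaces this minimization by steps on sampled components. Zhang et al. [20] combined such steps with variance reduction and acceleration, aiming at the best dependence on the smoothness constant per pass over the data.

This leaves a basic question open. Does the improved dependence require sampling, or would exact minimization achieve it too if we could afford it? There is good reason to expect the latter. After a shuffle each block is a large random sample, so its loss should resemble $f$, and for least squares this intuition is known to be right [11].

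For general smooth convex losses we show that it is wrong. We study every linear-span method that accesses the data through $F_+$ and $F_-$, and we charge nothing for work within a block. The results are as follows.

- For $\kappa\ge Cn\ln^2\kappa$ and $2\le N\le\sqrt\kappa$, the optimal expected error after $N$ passes is $\Theta(\min\{1,\kappa/(nN^2)\})$. Convergence over this whole range is polynomial, although the problem is smooth and strongly convex.
- For every $\kappa\ge C$ there is one data set on which **every** split into halves leaves error at least $cn^{-2}\kappa^{-3}e^{-CN/\sqrt\kappa}$. The same bound holds for preconditioning with a fixed subsample of size less than $n/2$.

For example, take $\kappa$ to be a large multiple of $n\ln^2n$ and $\varepsilon=1/n$. Exact block methods need $\Theta(\sqrt n\ln n)$ passes, whereas accelerated variance reduction needs $O(\ln^2n)$.

The difficulty is that the data must be fixed before the split is drawn. Our main tool plants a prescribed pair of quadratics for all splits at once. There are exponentially many splits, but the tool loses only a polynomial factor in accuracy and dimension.

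## I. Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms. The letters $c$ and $C$ denote positive universal constants whose values may change. Throughout, $n\ge2$ is even.

A *data set* consists of functions $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$, each $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu$. Let $x^*$ minimize $f$. Methods start at $0$, and we assume $\Delta=f(0)-f(x^*)>0$. The error of a point is

$$
\operatorname{err}(x)=\frac{\mu\|x-x^*\|^2}{2\Delta}\le\frac{f(x)-f(x^*)}{\Delta}.
$$

Our lower bounds therefore also hold for the relative objective gap.

A *split* is a set $S\subset\{1,\dots,n\}$ of size $b$, where $1\le b\le n/2$. It is a *half split* if $b=n/2$. The functions $F_+$ and $F_-$ are the averages of $f_i$ over $S$ and over its complement. For a subspace $E$ and $s\in\{+,-\}$, let $\operatorname{cl}_s(E)$ be the smallest subspace $W\supset E$ with $\nabla F_s(W)\subset W$.

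**Definition 1 (Methods).** A *block method* with $N$ passes uses a half split and outputs a point of $E_N$, where

$$
E_0=\{0\},\qquad E_{k+1}=\operatorname{cl}_+(E_k)+\operatorname{cl}_-(E_k).
$$

A *buffer method* with $N$ passes outputs a point of $E_N$, where instead

$$
E_0=\operatorname{cl}_+(\{0\}),\qquad E_{k+1}=\operatorname{cl}_+\big(E_k+\operatorname{span}\nabla f(E_k)\big).
$$

The coefficients of the linear combinations are unrestricted, so line search, momentum and adaptive penalties are allowed.

Exact minimization is allowed too. For $\lambda\in E$ and $\theta\ge0$, minimize $F_s(x)-\langle\lambda,x\rangle+\frac\theta2\|x\|^2$ over $\operatorname{cl}_s(E)$. The gradient at this point both lies in that subspace and is orthogonal to it, so the point is the global minimizer.

Block methods thus include exact, linearized and accelerated ADMM for (1). Buffer methods include preconditioned methods in which one machine solves local problems and any number of workers supply the full gradient. Neither class may query single components or rescale individual coordinates.

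We use two published results.

**Fact 1** [5]. If $h$ is convex and $\ell$-smooth with minimizer $\lambda^*$, then $k$ steps of Nesterov's accelerated gradient method give $h(\lambda_k)-h(\lambda^*)\le2\ell\|\lambda_0-\lambda^*\|^2/(k+1)^2$.

**Fact 2** [4]. Let values $\psi(p)$ and vectors $g(p)$ be given on an arbitrary subset of a Euclidean space. Suppose that for all $p,p'$ in the subset,

$$
\psi(p)-\psi(p')-\langle g(p'),p-p'\rangle\ge\frac1{2\ell}\|g(p)-g(p')\|^2 .
$$

Then a convex $\ell$-smooth function on the whole space has these values and gradients.

## II. Related Work

Stochastic ADMM [14] was combined with variance reduction in [22] and accelerated in [20]. With access to single components, Katyusha [1] reaches expected relative gap $\varepsilon$ in $O((1+\sqrt{\kappa/n})\ln\frac1\varepsilon)$ passes. Woodworth and Srebro [19] proved a nearly matching lower bound. Recent work on shuffled stochastic gradient descent, such as [13], also uses single components.

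The closest lower bound is due to Arjevani and Shamir [3]. In a similar span model they show that two adversarially chosen local functions require $\Omega(\sqrt\kappa\ln\frac1\varepsilon)$ rounds. They also treat local quadratics whose Hessians are close. Their local functions are chosen directly, and do not arise from a random split of fixed data.

Many methods exploit random splits, including DANE [18], DiSCO [21] and SPAG [11]. Their gains rest on concentration of Hessians, which uses quadratic losses or additional regularity. For least squares, [11] obtains the rate of the sampling methods up to logarithmic factors. Distributed SVRG [12, 17] reads single components and lies outside Definition 1. We know of no earlier lower bound of order $\sqrt\kappa$ for a random split of $n$ components.

Several ingredients below have precedents. Feldman [8] used exponentially many nearly orthogonal directions to defeat uniform convergence. Amir, Koren and Livni [2] built losses on which gradient descent picks up information about its sample and overfits. Reducing a span lower bound to a problem about polynomials is classical [15]. Our upper bound combines the standard accelerated dual method [6, 10, 16] with a gradient correction as in DANE [18]. The contribution of this paper is the lower bound.

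## III. Pass Complexity of Block Methods

We first give a method and its rate, and then prove the lower bounds. The method works on the dual of (1),

$$
h(\lambda)=F_+^*(\lambda)+F_-^*(-\lambda).
$$

One gradient of $h$ requires one exact minimization over each block. We allow $r$ independent shuffles so that their effect can be compared. The case of interest is $r=1$.

> **Algorithm 1: Accelerated dual method with a corrected multiplier**
>
> Initialization: $g_i=\nabla f_i(0)$ for all $i$.
>
> Repeat $r$ times:
> 1. Draw a uniformly random half split $S$.
> 2. Set $\lambda_0=\frac2n\sum_{i\in S}g_i-\frac1n\sum_{i=1}^ng_i$.
> 3. Run $k$ accelerated gradient steps on $h$ from $\lambda_0$, giving $\lambda_k$.
> 4. Set $x_\pm=\nabla F_\pm^*(\pm\lambda_k)$.
> 5. If another repetition follows, set $g_i=\nabla f_i(x_+)$ for $i\in S$ and $g_i=\nabla f_i(x_-)$ for $i\notin S$.
>
> Output: $x_+$.

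For $r=1$ we have $\lambda_0=\frac12(\nabla F_+(0)-\nabla F_-(0))$, so this is a block method with $k+2$ passes.

### 3.1 Convergence Analysis

The function $h$ is $(2/\mu)$-smooth and $(2/L)$-strongly convex. Its minimizer is $\lambda^*=\nabla F_+(x^*)=-\nabla F_-(x^*)$. Put

$$
V=\frac1n\sum_i\|g_i-\nabla f_i(x^*)\|^2,\qquad \varrho=\frac{4\kappa}{(n-1)(k+1)^2}.
$$

**Lemma 1.** In one repetition, conditionally on the past, the gap $\mathcal G=h(\lambda_k)-h(\lambda^*)$ satisfies $\mathbb E\,\mathcal G\le\varrho V/L$. Moreover $\frac\mu2\|x_+-x^*\|^2\le\mathcal G$, and the updated value of $V$ is at most $L\mathcal G$.

*Proof.* The vector $\lambda_0-\lambda^*$ is the mean of $g_i-\nabla f_i(x^*)$ over $S$ minus its mean over all $i$. The variance formula for sampling without replacement gives $\mathbb E\|\lambda_0-\lambda^*\|^2\le V/(n-1)$. Fact 1 then gives the first claim.

By the Fenchel equality,

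$$
\mathcal G=\sum_{s=\pm}\big[F_s(x^*)-F_s(x_s)-\langle\nabla F_s(x_s),x^*-x_s\rangle\big].
$$

Each bracket is at least $\frac\mu2\|x_s-x^*\|^2$. By smoothness and convexity of the components, it is also at least the average of $\frac1{2L}\|\nabla f_i(x_s)-\nabla f_i(x^*)\|^2$ over block $s$. These give the other two claims. ∎

Define

$$
\phi(N)=\min\Big\{1,\ \frac{\kappa}{nN^2}+\frac1n\Big\}.
$$

**Theorem 1.** For every data set, Algorithm 1 satisfies $\mathbb E\operatorname{err}(x_+)\le2\varrho^r$. For every $N\ge2$, a block method with $N$ passes on one uniformly random half split has expected error at most $C\phi(N)e^{-cN/\sqrt\kappa}$.

*Proof.* Initially $V\le2L\Delta$, by smoothness and convexity of the components. The first claim follows from Lemma 1 by induction.

For the second claim, if $\phi(N)=1$ then $N\le\sqrt\kappa$ and we output $0$. Otherwise let $k_0=\lceil4\sqrt\kappa\rceil$. If $N\le k_0+2$, take $r=1$ and $k=N-2$. The expected error is at most $64\kappa/(nN^2)$, and $N/\sqrt\kappa\le7$.

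If $N>k_0+2$, keep the split and restart the accelerated method every $k_0$ steps. After the first period, $\mathbb E\,\mathcal G\le\Delta/n$. Since $\|\lambda-\lambda^*\|^2\le L(h(\lambda)-h(\lambda^*))$, Fact 1 shows that each later period divides the gap by at least $4$. ∎

### 3.2 Lower Bound Analysis

When $b=n/2$ the two blocks play symmetric roles, so we assume that $1\in S$. Let $\mathcal S$ be the family of splits of size $b$, with this convention.

**Definition 2 (Projection).** The pair $(F_+,F_-)$ *projects onto* a pair of strongly convex quadratics $(\hat F_+,\hat F_-)$ on $\mathbb R^K$ if there are a subspace $\mathcal R$ and a linear map $\Lambda:\mathcal R\to\mathbb R^K$ with $\|\Lambda\|\le1$ such that

$$
\nabla F_s(\mathcal R)\subset\mathcal R,\qquad \Lambda\nabla F_s(w)=\nabla\hat F_s(\Lambda w)\qquad(w\in\mathcal R,\ s=\pm).
$$

Write $\hat f=\frac bn\hat F_++\frac{n-b}n\hat F_-$. Let $\xi^*$ be its minimizer, and let $\hat E_N$ be the subspaces of Definition 1 for the quadratic pair.

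**Lemma 2.** For both classes of methods, a projection implies $\operatorname{dist}(x^*,E_N)\ge\operatorname{dist}(\xi^*,\hat E_N)$.

*Proof.* Suppose $E\subset\mathcal R$ and $\Lambda E\subset\hat E$. The subspace $\{w\in\mathcal R:\Lambda w\in\widehat{\operatorname{cl}}_s(\hat E)\}$ contains $E$ and is invariant under $\nabla F_s$. It therefore contains $\operatorname{cl}_s(E)$.

The relations of Definition 2 also hold for $f$ and $\hat f$. Induction now gives $E_N\subset\mathcal R$ and $\Lambda E_N\subset\hat E_N$. Since $\mathcal R$ is invariant under $\nabla f$, it contains $x^*$. Hence $\nabla\hat f(\Lambda x^*)=0$, that is, $\Lambda x^*=\xi^*$. The claim follows from $\|\Lambda\|\le1$. ∎

We combine data sets by *direct sums*, adding their $i$-th components as functions of separate variables. A direct sum projects onto the direct sum of the quadratic pairs, and the initial gaps add.

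From now on fix $0<\alpha\le\frac12$, and put

$$
\nu=2n\alpha,\qquad a^2=\frac{\alpha^3}{2^{21}n^2},\qquad \tau_+=\sqrt{\frac{n-b}b},\qquad \tau_-=-\sqrt{\frac b{n-b}},
$$

with $a>0$. The next lemma is our main tool. Its proof is in the Appendix.

**Lemma 3 (Planting).** Let $H$ be a symmetric $K\times K$ matrix and let $\zeta\in\mathbb R^K$. For each $S\in\mathcal S$, let $D_S$ be symmetric with $\alpha I\preceq H+\tau_sD_S\preceq I$ for $s=\pm$. Then there is a single data set, of dimension at most $CKn/\alpha^2$, with the following properties.

1. Its components are $(\alpha/64)$-strongly convex and $42$-smooth.
2. Its initial gap is at most $\frac12\zeta^T(H-\alpha I)\zeta$.
3. For every $S\in\mathcal S$, its pair of block averages projects onto

$$
\hat F_s(\xi)=\tfrac12(\xi-a\zeta)^T(H+\tau_sD_S-\alpha I)(\xi-a\zeta)+\tfrac\alpha2\|\xi\|^2 .
$$

The mechanism is as follows. A block gradient leaves a faint record of which components belong to the block. The components recognize this record and respond in a direction reserved for that split. Along this direction they behave as an adversarial pair.

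We next choose the pair to plant when $b=n/2$. Fix $2\le q\le n$. Let $q_+$ and $q_-$ count the indices $1,\dots,q$ in the two blocks, and suppose $q_\pm\ge q/4$. For $0<t<q/4$, define vectors in $\mathbb R^2$ by

$$
r_s(t)=\frac1{\sqrt{q-2t}}\Big(s\sqrt{t(q_{-s}-t)},\ \sqrt{(q-t)(q_s-t)}\Big).
$$

Direct computation gives

$$
\|r_s\|^2=q_s,\qquad \langle r_+,r_-\rangle=\sqrt{(q_+-t)(q_--t)},\qquad r_+r_+^T+r_-r_-^T=\operatorname{diag}(t,q-t). \tag{2}
$$

The last matrix does not depend on the split. With $\mathbf e=(1,0)$, nodes $t_j\in(0,q/4)$ and real numbers $z_j$, consider

$$
\hat F_s(\xi)=\sum_j\Big[\frac1{2n}\langle r_s(t_j),\xi_j-z_j\mathbf e\rangle^2+\frac\alpha2\|\xi_j\|^2\Big]. \tag{3}
$$

**Lemma 4.** For block methods on (3) and every $\xi\in\hat E_N$, there is a polynomial $P$ of degree at most $N+1$ with $P(-\nu)=1$ and

$$
\|\xi-\xi^*\|^2\ge\sum_j\Big(\frac{z_jt_jP(t_j)}{t_j+\nu}\Big)^2. \tag{4}
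$$

*Proof.* Put $\tilde r_s=r_sr_s^T\mathbf e$. By (2),

$$
r_sr_s^T\tilde r_s=q_s\tilde r_s,\qquad r_sr_s^T\tilde r_{-s}=-(q_s-t)\tilde r_s .
$$

Suppose $\xi_j=z_j(p_+\tilde r_++p_-\tilde r_-)(t_j)$ for polynomials $p_\pm$. Then

$$
\nabla\hat F_s(\xi)_j=\alpha\xi_j+\frac{z_j}n\Big(\big[q_sp_s-(q_s-t)p_{-s}-1\big]\tilde r_s\Big)(t_j).
$$

Hence the subspace given by $\deg p_s\le k$ and $\deg p_{-s}\le k-1$ is invariant under $\nabla\hat F_s$. By induction, every point of $\hat E_N$ has this form with $\deg p_\pm\le N-1$.

The first coordinate of $\tilde r_s$ is $t(q_{-s}-t)/(q-2t)$. The first coordinate of $\xi_j$ is therefore $z_jt_jp(t_j)/(q-2t_j)$, for one polynomial $p$ of degree at most $N$. By (2), the first coordinate of $\xi_j^*$ is $z_jt_j/(t_j+\nu)$. Take

$$
P(t)=\frac{q-2t-(t+\nu)p(t)}{q+2\nu}.
$$

The difference of the two coordinates is $\frac{z_jt_jP(t_j)}{t_j+\nu}\cdot\frac{q+2\nu}{q-2t_j}$, which gives (4). ∎

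Planting shrinks the target by the factor $a$, which is too costly for a tight bound. Small nodes can be realized with the much better factor $1/\sqrt q$.

**Lemma 5.** Let $0<t\le\frac12$, $t<q/4$ and $\omega\ge0$. There is a data set of dimension $q+1$, with $\alpha$-strongly convex and $2$-smooth components and initial gap at most $qt\omega^2/(2n)$, with the following property. For every half split that separates indices $1$ and $2$ and has $q_\pm\ge q/4$, it projects onto (3) with the single node $t$ and some $z\ge\omega$.

To use this lemma, we need a polynomial inequality that puts almost all of its weight on small nodes.

**Lemma 6.** Let $Q>0$, and let $m,k\ge1$ be integers with $\vartheta:=m\sqrt{\nu/Q}\ge1$. There are nodes $t_1,\dots,t_{4m}\in(0,Q)$ and weights $\omega_j\ge0$ such that

$$
\sum_jt_j\omega_j^2\le4\nu,\qquad \sum_{j:\,t_j>1/2}t_j\omega_j^2\le4\nu(2\nu k^2)^{2k}, \tag{5}
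$$

and every real polynomial $P$ of degree at most $m$ with $P(-\nu)=1$ satisfies

$$
\sum_j\Big(\frac{\omega_jt_jP(t_j)}{t_j+\nu}\Big)^2\ge10^{-4}e^{-16\vartheta}. \tag{6}
$$

Both proofs are in the Appendix. We can now state the main theorem.

**Theorem 2.** There are universal constants $c,C>0$ such that the following hold for every even $n\ge2$, every $\kappa\ge C$ and every $N\ge1$. Each data set below has condition number $\kappa$ and dimension at most $Cn\kappa^2(N+\sqrt\kappa)$.

**(a)** There is a data set on which, for every half split, every block method with $N$ passes has

$$
\operatorname{err}\ge c\,n^{-2}\kappa^{-3}e^{-CN/\sqrt\kappa}.
$$

**(b)** For each $1\le b<n/2$, there is a data set on which the same bound holds for every split of size $b$ and every buffer method with $N$ passes.

**(c)** If $\kappa\ge Cn\ln^2\kappa$, there is a data set on which, with probability at least $1/4$ over a uniformly random half split, every block method with $N$ passes has

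$$
\operatorname{err}\ge c\,\phi(N)\,e^{-CN/\sqrt\kappa}.
$$

*Proof.* Take $\alpha=2688/\kappa$, $\mu=\alpha/64$ and $L=42$. Then $L/\mu=\kappa$, and $\alpha\le\frac12$ for $\kappa\ge C$. In (a) and (b) let $q=n$. In (c) let

$$
q=\min\big\{n,\ \max\{16,\lceil nN^2/\kappa\rceil\}\big\}.
$$

Apply Lemma 6 with

$$
Q=q/4,\qquad m=\max\{N+1,\lceil\sqrt{Q/\nu}\,\rceil\},\qquad k=\lceil\ln(1/a)\rceil .
$$

In all cases $m\le C(N+\sqrt\kappa)$, which will give the stated dimension. Either $q=n$ or $q\ge nN^2/\kappa$, so

$$
\vartheta\le1+2N\sqrt{8n\alpha/q}\le C(1+N/\sqrt\kappa). \tag{7}
$$

*(a)* Every half split has $q_\pm=n/2$. Apply Lemma 3 to the block-diagonal matrices and the vector whose $j$-th parts are

$$
H_j=\alpha I+\frac{\operatorname{diag}(t_j,q-t_j)}{2n},\qquad D_{S,j}=\frac{(r_+r_+^T-r_-r_-^T)(t_j)}{2n},\qquad \zeta_j=\frac{\omega_j}a\mathbf e. \tag{8}
$$

By (2), $H_j\pm D_{S,j}=\alpha I+r_\pm r_\pm^T/n$, which lies between $\alpha I$ and $I$. The data set therefore projects onto (3) with $z_j=\omega_j$. By (5), its initial gap satisfies $\Delta\le2\alpha/a^2$. Lemmas 2, 4 and 6 give

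$$
\operatorname{dist}(x^*,E_N)^2\ge10^{-4}e^{-16\vartheta}. \tag{9}
$$

Thus $\operatorname{err}\ge ca^2e^{-16\vartheta}$, and (7) proves (a).

*(b)* Let $T=\operatorname{diag}(t_j)/(2n)$. Apply Lemma 3 with $H=\alpha I+T$, $D_S=-T/\tau_+$ and $\zeta_j=\omega_j/a$. The two planted Hessians are $\alpha I$ and $\alpha I+\frac n{n-b}T\preceq I$, and again $\Delta\le2\alpha/a^2$.

Since $\nabla\hat F_+(\xi)=\alpha\xi$, closure under this gradient adds nothing. Every point of $\hat E_N$ therefore has coordinates $\omega_jt_jp(t_j)$ with $\deg p\le N-1$. The minimizer has coordinates $\omega_jt_j/(t_j+\nu)$. So (4) holds with $z_j=\omega_j$ and $P=1-(t+\nu)p$, and we finish as in (a).

*(c)* Call a split *good* if it separates indices $1$ and $2$ and has $q_\pm\ge q/4$. The first event has probability at least $1/2$. The second is certain if $q=n$. Otherwise $q\ge16$ and $\operatorname{Var}q_+\le q/4$, so by Chebyshev's inequality it fails with probability at most $1/4$. A split is therefore good with probability at least $1/4$.

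Take the direct sum of two kinds of data sets.

- For each node $t_j\le1/2$, use Lemma 5 with $\omega=\omega_j$.
- For the nodes $t_j>1/2$, use Lemma 3 with (8) for good splits, and with $D_S=0$ for the others. This is permitted because $H$ and $\zeta$ do not depend on the split.

For every good split, the sum projects onto (3) with $z_j\ge\omega_j$ for all $j$. Hence (9) holds. By (5),

$$
\Delta\le4q\alpha+\frac{2\alpha}{a^2}(2\nu k^2)^{2k}.
$$

Here $\nu=5376\,n/\kappa$ and $k\le C\ln\kappa$. The assumption on $\kappa$, with a large enough constant, gives $2\nu k^2\le1/e$. Then $(2\nu k^2)^{2k}\le a^2$, so $\Delta\le6q\alpha$ and $\operatorname{err}\ge ce^{-16\vartheta}/q$. Finally $1/q\ge c\phi(N)$, and (7) proves (c). ∎

Let $N^*(\varepsilon)$ be the least number of passes with which a block method, on one uniformly random half split, guarantees expected error at most $\varepsilon$. The guarantee is over all data sets with parameters $n,\kappa$, in any dimension.

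**Corollary.** If $\kappa\ge Cn\ln^2\kappa$ and $\varepsilon\le c$, then

$$
N^*(\varepsilon)=
\begin{cases}
\Theta\big(\sqrt{\kappa/(n\varepsilon)}\big),&\varepsilon\ge1/n,\\[2pt]
\Theta\big(\sqrt\kappa\,\ln\frac e{n\varepsilon}\big),&\varepsilon\le1/n.
\end{cases}
$$

For every $\kappa\ge C$ and $\varepsilon\le cn^{-4}\kappa^{-6}$, we have $N^*(\varepsilon)=\Theta(\sqrt\kappa\ln\frac1\varepsilon)$.

*Proof.* The upper bounds follow by solving the bound of Theorem 1 for $N$.

For small enough $\varepsilon$, Theorem 2(c) applied with $N\le\sqrt\kappa$ gives $N^*\ge c\min\{\sqrt\kappa,\sqrt{\kappa/(n\varepsilon)}\}$. Since $\phi\ge1/n$, it also gives $N^*\ge c\sqrt\kappa\,(\ln\frac1{n\varepsilon}-C)$. Together these prove the first statement. For the second, the prefactor in Theorem 2(a) is at least $\sqrt\varepsilon$, so error $\varepsilon$ requires $e^{-CN/\sqrt\kappa}\le\sqrt\varepsilon$. ∎

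### 3.3 Discussion on the parameters

For $\kappa\ge Cn\ln^2\kappa$, the optimal error has three phases.

- **$N\le\sqrt{\kappa/n}$.** The error stays bounded below by a constant.
- **$\sqrt{\kappa/n}\le N\le\sqrt\kappa$.** The error is $\Theta(\kappa/(nN^2))$. Algorithm 1 reduces the initial error by a constant factor in $O(\sqrt{\kappa/n})$ passes. No restart rule on the same split can keep repeating this gain.
- **$N\ge\sqrt\kappa$.** The error is $\frac1ne^{-\Theta(N/\sqrt\kappa)}$, up to constant factors. The shuffle is worth a factor $n$ in accuracy, and does not change the order of the linear rate.

The number of shuffles matters. By Theorem 1, a second shuffle already gives error $O((\kappa/(nN^2))^2)$. With $r=O(\ln\frac1\varepsilon)$ shuffles and $k=O(\sqrt{\kappa/n})$, Algorithm 1 matches the pass count of accelerated variance reduction.

The constraint in (1) is perfectly conditioned, and both terms of the objective are smooth. The lower bounds thus concern the dependence on the smoothness constant itself. They are separate from the $O(1/N)$ constraint term in [20].

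## IV. Conclusion

For linear-span methods on two block averages, we determined how much one shuffle helps. The answer is tight for all small accuracies when $\kappa\ge Cn\ln^2\kappa$, and for polynomially small accuracies when $\kappa\ge C$. Exact block minimization, even when it is free, can need polynomially many passes where sampling needs polylogarithmically many.

Our results do not cover three or more blocks that all minimize locally, or algorithms outside the span model. The hard components are general smooth convex functions, so the lower bounds are not claimed for linear prediction losses. The exact polynomial prefactor for $\kappa<Cn\ln^2\kappa$ also remains open.

## V. Appendix

### 5.1 Proof of Lemma 3

Set

$$
\delta=\sqrt{\frac{\alpha}{512\,n}},\qquad \gamma=\frac{\alpha}{64\sqrt n},
$$

so that $a=\delta\gamma$.

**Two unit vectors for each split.** Let $\sigma_S\in\mathbb R^n$ have entries $\tau_+/\sqrt n$ on $S$ and $\tau_-/\sqrt n$ elsewhere. It is a unit vector orthogonal to $\mathbf 1$, and

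$$
\langle\sigma_S,\sigma_{S'}\rangle=\frac{n|S\cap S'|-b^2}{b(n-b)}.
$$

For distinct $S,S'\in\mathcal S$ we have $|S\cap S'|\le b-1$. If $b=n/2$ we also have $|S\cap S'|\ge1$, because both sets contain $1$. It follows that

$$
|\langle\sigma_S,\sigma_{S'}\rangle|\le1-1/n. \tag{10}
$$

Choose also unit vectors $h_S\in\mathbb R^{d_0}$, where $d_0=\lceil2^{10}n/\alpha^2\rceil$, such that

$$
|\langle h_S,h_{S'}\rangle|\le\alpha/16\qquad(S\ne S'). \tag{11}
$$

Such vectors exist. For independent normalized sign vectors, Hoeffding's inequality bounds the failure probability of one pair by $2e^{-2n}$, and there are fewer than $4^n/2$ pairs.

The variables are $x\in\mathbb R^K$, $v\in\mathbb R^K\otimes\mathbf 1^\perp$ and $y\in\mathbb R^K\otimes\mathbb R^{d_0}$. We view $v$ as vectors $v_1,\dots,v_n\in\mathbb R^K$ with sum zero. Define

$$
\mathcal R_S=\{(x,\ u\otimes\sigma_S,\ z\otimes h_S):x,u,z\in\mathbb R^K\},
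$$

with orthonormal coordinates $(x,u,z)$.

**The Hessians wanted on $\mathcal R_S$.** Fix $S$, and write $D=D_S$ and $A_s=H+\tau_sD$. Since $\tau_+-\tau_-\ge2$, we have $\|D\|\le\frac12$. The matrix $H$ is a convex combination of $A_+$ and $A_-$, so $\alpha I\preceq H\preceq I$ and $\|\tau_sD\|\le1$. Define

$$
\Gamma=\big((1-a^2)I-\delta^2D^2\big)^{1/2},\qquad \Lambda=\begin{pmatrix}aI&\delta D&\Gamma\end{pmatrix},
$$

$$
J_s=\Gamma^{-1}\big(\delta(A_s-I)D-\tau_sa\gamma I\big),\qquad Z_s=\Gamma^{-1}\big(A_s\Gamma-\delta DJ_s^T\big),
$$

$$
\mathbf H_s=\begin{pmatrix}H&\tau_s\gamma I&0\\ \tau_s\gamma I&I&J_s^T\\ 0&J_s&Z_s\end{pmatrix}.
$$

Then $\Lambda\Lambda^T=I$. Checking the three block columns gives

$$
\Lambda\mathbf H_s=A_s\Lambda. \tag{12}
$$

Furthermore,

$$
\Gamma Z_s\Gamma=(1-a^2)A_s-\delta^2(A_sD^2+D^2A_s-D^2)+a^2\tau_sD .
$$

Hence $Z_s$ is symmetric and $\|\Gamma Z_s\Gamma-A_s\|\le3\delta^2$. Using $(1-2\delta^2)I\preceq\Gamma^2\preceq I$ and $|\tau_s|\gamma\le\alpha/64$, we obtain

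$$
\tfrac\alpha2I\preceq Z_s\preceq2I,\qquad \|J_s\|\le2\delta. \tag{13}
$$

**One convex function serves all splits.** Fix an index $i$. For each $S$, let $J$ and $Z$ be the matrices above for the block that contains $i$. At a point $p=(u\otimes\sigma_S,\ z\otimes h_S)$ of the $(v,y)$-space, prescribe

$$
\psi(p)=\tfrac12\|u\|^2+z^TJu+\tfrac12z^TZz,\qquad g(p)=\big((u+J^Tz)\otimes\sigma_S,\ (Ju+Zz)\otimes h_S\big).
$$

The subspaces for different splits meet only at $0$, where both prescriptions vanish. Write $\beta=\psi(p)-\psi(p')-\langle g(p'),p-p'\rangle$. We claim that for all prescribed points,

$$
\beta\ge\tfrac1{40}\|g(p)-g(p')\|^2+\tfrac\alpha{32}\|p-p'\|^2. \tag{14}
$$

Suppose first that both points belong to the same split. By (13) and the bound $2|z^TJu|\le\frac12\|u\|^2+8\delta^2\|z\|^2$, the Hessian of the prescribed quadratic lies between $\frac\alpha4I$ and $3I$. Thus $\beta\ge\frac16\|g(p)-g(p')\|^2$ and $\beta\ge\frac\alpha8\|p-p'\|^2$. Averaging these gives (14).

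Now suppose that the splits differ, and mark the quantities belonging to $p'$ with primes. Put $\rho=\langle\sigma_S,\sigma_{S'}\rangle$ and $\eta=\langle h_S,h_{S'}\rangle$, and let

$$
U=\|u\otimes\sigma_S-u'\otimes\sigma_{S'}\|^2,\qquad Y=z^TZz+z'^TZ'z'.
$$

By (10) and (13),

$$
\|u\|^2+\|u'\|^2\le nU,\qquad \|z\|^2+\|z'\|^2\le2Y/\alpha. \tag{15}
$$

Since $\langle g(p'),p'\rangle=2\psi(p')$, expanding $\beta$ gives

$$
\beta=\tfrac12(U+Y)-\eta\,z^TZ'z'+\big[z^TJu+z'^TJ'u'-\rho\,z'^TJ'u-\eta\,z^TJ'u'\big].
$$

By (11), (13) and (15), the middle term has absolute value at most $Y/8$. The bracket has absolute value at most

$$
2\delta(\|z\|+\|z'\|)(\|u\|+\|u'\|)\le2\delta\sqrt{8nUY/\alpha}=\tfrac14\sqrt{UY}\le\tfrac18(U+Y).
$$

Therefore $\beta\ge\frac14(U+Y)$.

On the other hand, (15) gives $\|p-p'\|^2\le4(U+Y)/\alpha$. The part of $g(p)-g(p')$ that does not involve $J$ or $J'$ has squared norm at most $U+4Y$, because $\|Zz\|^2\le2z^TZz$. The remaining part has squared norm at most $8\delta^2(nU+2Y/\alpha)\le(U+Y)/32$. Hence $\|g(p)-g(p')\|^2\le5(U+Y)$, and (14) follows.

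Let $\mu_0=\alpha/32$. Subtract $\frac{\mu_0}2\|p\|^2$ from the prescribed values and $\mu_0p$ from the prescribed gradients. By (14),

$$
\beta-\tfrac{\mu_0}2\|p-p'\|^2\ge\tfrac1{80}\|g(p)-g(p')-\mu_0(p-p')\|^2 .
$$

Fact 2 therefore applies with $\ell=40$. Adding the quadratic back gives a $\mu_0$-strongly convex, $41$-smooth function $\psi_i(v,y)$ that has the prescribed values and gradients for every split.

**The data set.** Define

$$
f_i(x,v,y)=\tfrac12(x-\zeta)^T(H-\alpha I)(x-\zeta)+\tfrac\alpha2\|x\|^2+\gamma\sqrt n\,\langle x-\zeta,v_i\rangle+\psi_i(v,y).
$$

The bilinear term has Hessian norm at most $\gamma\sqrt n=\alpha/64$. This proves property 1.

The bilinear terms cancel in $f$. Each $\psi_i$ has value and gradient zero at the origin, so it is nonnegative. Thus $f\ge0$ and $f(0)=\frac12\zeta^T(H-\alpha I)\zeta$, which proves property 2.

The average of $v_i$ over block $s$ is $\frac{\tau_s}{\sqrt n}\sum_j(\sigma_S)_jv_j$. Also, all $\psi_i$ in one block have the same gradient on $\mathcal R_S$. It follows that $\nabla F_s$ maps $\mathcal R_S$ into itself. In the coordinates $w=(x,u,z)$, with $w_0=(\zeta,0,0)$,

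$$
\nabla F_s(w)=\mathbf H_s(w-w_0)+\alpha w_0 .
$$

By (12),

$$
\Lambda\nabla F_s(w)=A_s(\Lambda w-a\zeta)+\alpha a\zeta=\nabla\hat F_s(\Lambda w).
$$

This proves property 3. ∎

### 5.2 Proof of Lemma 5

Let $e_0,\dots,e_q$ be an orthonormal basis. Put $\chi_1=\chi_2=\sqrt{1-t}$ and $\chi_i=1$ for $3\le i\le q$. Define

$$
\rho_i=\chi_ie_0+\sqrt t\,e_i\quad(i\le q),\qquad \rho_i=0\quad(i>q),\qquad \zeta=\sqrt q\,\omega\,(e_1-e_2),
$$

$$
f_i(w)=\tfrac14\langle\rho_i,w-\zeta\rangle^2+\tfrac\alpha2\|w\|^2 .
$$

These components are $\alpha$-strongly convex and $2$-smooth. The initial gap is at most $f(0)=qt\omega^2/(2n)$.

Fix a split as in the statement. Index $1$ lies in block $+$ and index $2$ lies in block $-$. Let $I_s$ be the set of indices $i\le q$ in block $s$. Then $\sum_{i\in I_s}\chi_i^2=q_s-t$, so

$$
u_s=\frac1{\sqrt{q_s-t}}\sum_{i\in I_s}\chi_ie_i
$$

is a unit vector. Put $\bar\rho_s=\sqrt{q_s-t}\,e_0+\sqrt t\,u_s$. Expanding both sides shows that

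$$
\sum_{i\in I_s}\rho_i\rho_i^T=\bar\rho_s\bar\rho_s^T+t\,\Pi_s,
$$

where $\Pi_s$ projects onto the orthogonal complement of $u_s$ in $\operatorname{span}\{e_i:i\in I_s\}$.

The vectors $\bar\rho_\pm$ have the same Gram matrix as $r_\pm(t)$, by (2). Let $\Lambda$ be the orthogonal projection onto their span, followed by the isometry that sends $\bar\rho_s$ to $r_s$. Since $\Lambda\Pi_s=0$,

$$
\Lambda\nabla F_s(w)=\tfrac1nr_sr_s^T(\Lambda w-\Lambda\zeta)+\alpha\Lambda w .
$$

It remains to identify $\Lambda\zeta$. We have $\langle\bar\rho_s,\zeta\rangle=s\,\omega\sqrt{qt(1-t)/(q_s-t)}$. For both signs this equals $z\langle r_s,\mathbf e\rangle$, where

$$
z=\omega\sqrt{\frac{q(1-t)(q-2t)}{(q_+-t)(q_--t)}}\ge2\omega\sqrt{\frac{q(1-t)}{q-2t}}\ge\omega .
$$

The first inequality uses $(q_+-t)(q_--t)\le(q-2t)^2/4$. The vectors $r_\pm$ form a basis of $\mathbb R^2$, so $\Lambda\zeta=z\mathbf e$. Definition 2 therefore holds with $\mathcal R$ equal to the whole space. ∎

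### 5.3 Proof of Lemma 6

For an integer $l\ge1$, let

$$
\Phi_l(\theta)=\Big(\frac{\sin(l\theta/2)}{l\sin(\theta/2)}\Big)^2
$$

be the normalized Fejér kernel. It is an even trigonometric polynomial of degree $l-1$ with mean $1/l$. Writing $t=Q\sin^2(\theta/2)$, for real $\theta$ and $\eta$ we have

$$
0\le\Phi_l(\theta)\le\min\{1,\ Q/(l^2t)\},\qquad \Phi_l(\mathrm i\eta)\ge1 .
$$

Take $l=\lceil m/k\rceil$ and $\Omega=\Phi_m\Phi_l^k$. For $1\le j\le4m$, set

$$
\theta_j=\frac{(2j-1)\pi}{8m},\qquad t_j=Q\sin^2(\theta_j/2),\qquad \omega_j=\Omega(\theta_j).
$$

The $8m$ points $\pm\theta_j$ are equally spaced on the circle. Averaging over them therefore gives the exact mean of any trigonometric polynomial of degree less than $8m$. In particular, $\sum_j\Phi_m(\theta_j)=4$.

Since $t_j\Phi_m(\theta_j)\le Q/m^2\le\nu$, we obtain $\sum_jt_j\Phi_m(\theta_j)^2\le4\nu$. If $t_j>1/2$, then $\Phi_l(\theta_j)\le2Qk^2/m^2\le2\nu k^2$. Together with $\Phi_l\le1$, these estimates prove (5).

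Now let $\Psi(\theta)=\Omega(\theta)P(Q\sin^2(\theta/2))$. This is an even trigonometric polynomial of degree at most $3m$. Choose $\eta>0$ with $Q\sinh^2(\eta/2)=\nu$. Then $m\eta\le2\vartheta$, and

$$
\Psi(\mathrm i\eta)=\Omega(\mathrm i\eta)P(-\nu)\ge1 .
$$

Apply the Cauchy–Schwarz inequality to the Fourier expansion of $\Psi$, followed by Parseval's identity and exact averaging of $\Psi^2$. This gives

$$
1\le(6m+1)\,e^{6m\eta}\cdot\frac1{4m}\sum_j\Psi(\theta_j)^2 .
$$

Hence $\sum_j\omega_j^2P(t_j)^2\ge\frac12e^{-12\vartheta}$.

Finally, $t_j\ge Q/(64m^2)=\nu/(64\vartheta^2)$, so $t_j/(t_j+\nu)\ge1/(65\vartheta^2)$. Since $\vartheta^4\le e^{4\vartheta}$ and $2\cdot65^2<10^4$, inequality (6) follows. ∎
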